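# Modeling and Estimation Trade-off in Treatment Effects with Many Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjusting for a discrete confounder splits a sample into strata, many of which may be too small to analyze separately. Pooled regression stays precise but targets a reweighted effect. Stratification targets the average treatment effect but needs treated and control units in every stratum. The minimax rate is known when the stratum effects are all equal and when they are unrestricted. We determine it in between. Suppose there are $n$ observations and $d$ strata, the propensities lie in $[\epsilon,1-\epsilon]$ with $\epsilon\le1/4$, and the effects lie within $\sigma$ of their average. Up to absolute constants and truncation at one, the minimax mean squared error is
$$\frac1{n\epsilon}+\frac d{n^2\epsilon}+\sigma^2\min\Big\{1,\frac d{n\epsilon\log(e+n\epsilon\sigma^2)}\Big\}^2 .$$
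We also find the rate when only the variance of the effects is bounded, adapt to unknown $\sigma$, and give an asymptotically efficient estimator. The estimators can be interpreted by viewing the strata as tasks in Gao and Sener's trade-off between joint training and meta-learning.

## 1 Introduction

A basic obstacle in observational studies is that credible adjustment needs many covariates, while each added covariate leaves fewer comparable units. Even a few categorical variables can produce more strata than observations.

Let stratum $k$ have probability $p_k$, propensity $\pi_k$ and treatment effect $\theta_k$. The average treatment effect (ATE) is
$$\psi=\sum_{k=1}^d p_k\theta_k. \tag{1}$$
Stratification follows (1) literally. It solves one regression per stratum and averages the solutions, which is impossible when a stratum lacks one of the two arms. A simple alternative fits one regression with stratum intercepts and a common effect. This is easy to estimate, but it weights the effects by the treatment variances $\pi_k(1-\pi_k)$ [4].

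Gao and Sener [1] study the same pair of extremes in meta-learning. For regression tasks with parameters $\theta_\gamma$ and curvatures $Q_\gamma$, they show that joint training targets $\mathbb E[Q_\gamma]^{-1}\mathbb E[Q_\gamma\theta_\gamma]$. Allowing one gradient step of adaptation changes the weights to $(I-\alpha Q_\gamma)Q_\gamma(I-\alpha Q_\gamma)$. Adaptation thus reweights tasks by a function of their curvature, and it lowers the modeling error at a price in statistical error.

We study a similar trade-off to answer a question in causal inference: *if the effects differ across strata by a bounded amount, how accurately can the ATE be estimated?*

- We construct estimators indexed by a learning rate and bound their statistical and modeling errors (Section 2).
- We prove matching lower bounds for all estimators, under two measures of heterogeneity (Section 3).
- We show that the amount of heterogeneity need not be known, and we give conditions for efficiency (Section 3).

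### 1.1 Formulation, Background and Summary of Results

We observe $n$ independent copies of $O=(X,A,Y)\sim P$, where $X\in\{1,\dots,d\}$ and $A\in\{0,1\}$. Put $p_k=P(X=k)$ and $\pi_k=P(A=1\mid X=k)$. Let $\mu_{1k}$ and $\mu_{0k}$ be the mean outcomes of the treated and control units in stratum $k$, and let $\theta_k=\mu_{1k}-\mu_{0k}$. Strata with $p_k=0$ are ignored. Under unconfoundedness, (1) is the causal effect.

We assume **A1:** bounded outcomes, $Y\in[0,1]$, and **A2:** overlap, $\epsilon\le\pi_k\le1-\epsilon$, where $0<\epsilon\le1/4$. Heterogeneity is measured by
$$\sigma_\infty(P)=\max_k|\theta_k-\psi|\qquad\text{or}\qquad\sigma_2(P)=\Big(\sum_kp_k(\theta_k-\psi)^2\Big)^{1/2}.$$
For $q\in\{2,\infty\}$ and $\sigma\in[0,2]$, let $\mathcal P_q(\sigma)$ contain the laws satisfying A1–2 and $\sigma_q(P)\le\sigma$. The baselines $\mu_{0k}$ may vary freely, and $\sigma=2$ places no restriction on the effects. The minimax risk is
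$$\mathfrak R_q(\sigma)=\inf_{\hat\psi}\sup_{P\in\mathcal P_q(\sigma)}\mathbb E(\hat\psi-\psi)^2 .$$
We write $\wedge$ and $\vee$ for minimum and maximum. Unless stated otherwise, $\lesssim$ and $\asymp$ hide absolute constants. Throughout,
$$m=n\epsilon,\qquad v=\frac1m+\frac d{nm},\qquad u=\frac d{m\log(e+m\sigma^2)}. \tag{2}$$

Zeng, Balakrishnan, Han and Kennedy [2] studied this problem for fixed $\epsilon$. For unrestricted effects they proved the lower bound $1/n+(d/(n\log n))^2$, which Tan and Syrgkanis [3] recently matched. Under $\sigma_\infty(P)\le\sigma$, they obtained the upper bound $1/n+d/n^2+\sigma^2$. Together these results give
$$\mathfrak R_\infty(\sigma)\lesssim_\epsilon\frac1n+\min\Big\{\frac d{n^2}+\sigma^2,\ \frac{d^2}{n^2\log^2n}\Big\}. \tag{3}$$
To our knowledge, the rate between $\sigma=0$ and $\sigma\asymp1$ has remained open. We resolve it in two settings.

- **Bounded deviations.** We prove $\mathfrak R_\infty(\sigma)\asymp1\wedge\{v+\sigma^2(1\wedge u)^2\}$, uniformly in all four parameters. The improvement over (3) can be polynomial. For $\sigma=n^{-1/4}$, $d=n^{3/4}$ and fixed $\epsilon$, the bound (3) is $n^{-1/2}/\log^2n$, while the true rate is $1/n$.
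- **Bounded variance.** For fixed $\epsilon$, we prove $\mathfrak R_2(\sigma)\asymp_\epsilon1\wedge\{v+(u^2\wedge\sigma^2u)\}$.

## 2 Trade-offs in Stratified Regression

We first define the estimators, then bound their statistical errors, and then their modeling errors. The proofs are in Appendix A.

### 2.1 Formal Setup and Preliminaries

To make the strata independent, we draw $n'\sim\mathrm{Poi}(\Lambda)$ with $\Lambda=n/2$ and use the first $n'$ observations. If $n'>n$, every estimator returns zero. In the analysis we extend the sample to an infinite sequence. The treated and control counts $N_{1k},N_{0k}$ are then independent Poisson variables with means
$$a_k=\lambda_k\pi_k,\qquad b_k=\lambda_k(1-\pi_k),\qquad\text{where }\lambda_k=\Lambda p_k .$$

Let $\hat\theta_k$ be the difference of the two arm means, or zero if an arm is empty. Take a function $W(i,j)$ that vanishes when $ij=0$. Put $W_k=W(N_{1k},N_{0k})$, $w_k=\mathbb EW_k$ and $\bar w=\sum_kw_k$. The associated estimate and its population solution are
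$$\hat\psi=\operatorname{clip}_{[-1,1]}\frac{\sum_kW_k\hat\theta_k}{\sum_kW_k},\qquad\psi^*=\frac{\sum_kw_k\theta_k}{\bar w}, \tag{4}$$
with $\hat\psi=0$ if its denominator is not positive. Following the decomposition in [1], we call $\psi^*-\psi$ the **modeling error** and $\hat\psi-\psi^*$ the **statistical error**.

**Joint training.** Least squares with stratum intercepts and a common effect corresponds to $W(i,j)=ij/(i+j)$. We denote the resulting pair by $\hat\psi_{\rm pool}$ and $\psi^*_{\rm pool}$.

**Partial adaptation.** The following calculation interprets our second choice of weights. The treated arm of stratum $k$ has a quadratic risk with curvature $a_k$. Gradient steps with learning rates $\alpha_i$ leave a fraction $r(a_k)=\prod_i(1-\alpha_ia_k)$ of the initial error.

Start all strata from a shared effect $\theta$. A control unit's missing outcome is learned from the treated arm, so its adapted effect is $\theta_k+r(a_k)(\theta-\theta_k)$. For a treated unit, $b_k$ replaces $a_k$. As in Reptile [5], we ask that adaptation leave the average unchanged. The solution is (4) with
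$$w_k=a_k\{1-r(b_k)\}+b_k\{1-r(a_k)\}. \tag{5}$$
One step gives weights proportional to $a_kb_k$, which is joint training on treated–control pairs. Complete adaptation, $r=0$, gives the ATE.

We choose
$$r_L(x)=e^{-x}\prod_{i\ge1}\Big(1-\frac{Lx}{i^2\pi^2}\Big)^2=e^{-x}\,\frac{\sin^2\sqrt{Lx}}{Lx},\qquad L\ge0. \tag{6}$$
This is gradient flow for unit time, followed by two steps at each learning rate $L/(i\pi)^2$. Although the curvatures are unknown, (5) then has an explicit unbiased estimate:
$$W(i,j)=i(1-\gamma_j)+j(1-\gamma_i),\qquad\gamma_j=\frac{2\,j!\,(-4L)^j}{(2j+2)!}. \tag{7}$$
Since $\gamma_0=1$, this vanishes when $ij=0$. We denote the resulting pair by $\hat\psi_L$ and $\psi_L^*$.

At $L=0$, the estimator discards strata with an empty arm and renormalizes, as in [2]. For large $L$ some sample weights are negative, but their expectations remain nonnegative.

### 2.2 Bounds on Statistical Error

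**Theorem 1.** *Assume A1–2. For every $L\ge0$,*
$$\mathbb E(\hat\psi_{\rm pool}-\psi^*_{\rm pool})^2\lesssim v,\qquad\mathbb E(\hat\psi_L-\psi_L^*)^2\lesssim\frac1m+e^{2L}\frac d{m^2}.$$

The cost of adaptation is exponential in $L$, but it multiplies only $d/m^2$. When $d\ll m$, a learning rate of order $\log(m/d)$ therefore leaves the statistical rate unchanged.

### 2.3 Modeling Error

**Theorem 2.** *Assume A1–2 and let $u_L=6d/(m(L+3))$. For every $L\ge0$ and $\Lambda\ge n/2$, we have $|\psi^*_{\rm pool}-\psi|\le\sigma_\infty(P)$ and*
$$|\psi_L^*-\psi|\le B_L:=\min\big\{2\sigma_\infty(P)(1\wedge u_L),\ \sigma_2(P)\sqrt{u_L}\big\}.$$

Heterogeneity and the shortage of data enter as a product, whereas (3) uses only the smaller of the two. This gives the polynomial improvement already at $L=0$. Increasing $L$ then reduces the bound as if the sample were $1+L/3$ times larger.

## 3 Trade-off through the Lens of Minimax Risk

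We now show that no estimator improves on the balance between Theorems 1 and 2. Define
$$H_\infty=\sigma^2(1\wedge u)^2,\qquad H_2=u^2\wedge\sigma^2u,\qquad L_\sigma=\big\lceil\tfrac1{12}\log(e+m\sigma^2)\big\rceil .$$
The proofs are in Appendix B. All lower bounds hold with binary outcomes.

**Theorem 3.** *For all $n,d\ge1$, $\epsilon\in(0,1/4]$ and $\sigma\in[0,2]$,*
$$\mathfrak R_\infty(\sigma)\asymp1\wedge(v+H_\infty).$$
*The rate is attained by $\hat\psi_{\rm pool}$ if $m\sigma^2<1$ or $u\ge1$, and by $\hat\psi_{L_\sigma}$ otherwise.*

Pooling is optimal when the heterogeneity is below the noise level, and also when the strata are too small to correct for it. In between, the gain from adaptation depends on $\sigma$.

For example, fix $\epsilon$ and take $d=n$ and $\sigma^2=(\log n)/n$. The risk is of order $\log n/(n(\log\log n)^2)$. Multiplying the second term of the unrestricted rate by $\sigma^2$ would wrongly predict $1/n$. At $\sigma=2$, the theorem adds the sharp dependence on overlap to the rate of [2, 3].

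**Theorem 4.** *In the same range of parameters,*
$$\mathfrak R_2(\sigma)\asymp1\wedge(v+H_2),$$
*and $\hat\psi_{L_\sigma}$ attains this rate. The constants are absolute when $u\le1$ and depend only on $\epsilon$ otherwise.*

A variance bound is much weaker, because it allows the heterogeneity to concentrate on a small part of the population. Take $\sigma=n^{-1/4}$ and fixed $\epsilon$. Consistency over $\mathcal P_\infty(\sigma)$ is possible exactly when $d=o(n^2)$. Over $\mathcal P_2(\sigma)$, it is possible exactly when $d=o(n^{3/2}\log n)$.

In practice $\sigma$ is unknown. Put
$$t_L=\frac{e^{3L}d}{m^2\sqrt v},\qquad\mathcal L=\{L\in\{1,2,\dots\}:\sqrt v\le t_L\le2\}. \tag{8}$$
Start from $\hat\psi_{\rm pool}$. For each $L\in\mathcal L$ in increasing order, project the current value onto $[\hat\psi_L-t_L,\hat\psi_L+t_L]$. Call the result $\tilde\psi$. Its only tuning inputs are $n$, $d$ and $\epsilon$.

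**Theorem 5.** *For both $q\in\{2,\infty\}$ and every $\sigma\in[0,2]$,*
$$\sup_{\mathcal P_q(\sigma)}\mathbb E|\tilde\psi-\psi|\ \asymp\ \inf_{\hat\psi}\sup_{\mathcal P_q(\sigma)}\mathbb E|\hat\psi-\psi|\ \asymp\ \mathfrak R_q(\sigma)^{1/2},$$
*with constants as in Theorems 3 and 4.*

No logarithmic penalty appears. Halving $L$ makes room for much wider intervals, and it changes the modeling bound by only a constant factor.

For fixed $\epsilon$, Theorems 3 and 4 show that risk $O(1/n)$ is possible exactly when $d=O(n)$ and $H_q=O(1/n)$. Replacing $O$ by $o$ gives efficiency. The efficient influence function of the ATE [12] is
$$\varphi(O)=\frac{A(Y-\mu_{1X})}{\pi_X}-\frac{(1-A)(Y-\mu_{0X})}{1-\pi_X}+\theta_X-\psi .$$

**Theorem 6.** *Fix $\epsilon$ and $q$. Let $d$, $\sigma$ and $P\in\mathcal P_q(\sigma)$ vary with $n$, with $d=o(n)$ and $H_q=o(1/n)$. Compute $\hat\psi_L$ without clipping, using $L=\frac14\log(n/d)$ and $\Lambda=n-n^{2/3}$. Then*
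$$\hat\psi_L-\psi=\frac1n\sum_{i=1}^n\varphi(O_i)+o_P(n^{-1/2}).$$

For unrestricted effects, this covers all $d=o(\sqrt n\log n)$.

## 4 Related Work

The closest works are [2] and [3]. The model, the measure $\sigma_\infty$ and the estimator at $L=0$ come from [2]. For fixed overlap, the rates at $\sigma=0$ and $\sigma\asymp1$ appear in these papers, and we claim no novelty for them.

Variance weighting by regression is classical [4]. Armstrong and Kolesár [13] and Kwon and Sun [14] trade bias against variance conditionally on the design, the latter under a bound on heterogeneity. Our target is the population effect, and our weights cancel bias on average over the design.

The trade-off framing of this paper is from Gao and Sener [1], who do not consider treatment effects. Charles and Konečný [6] describe the polynomial weights of general local update methods.

Estimating an approximating series without bias, and proving lower bounds by moment matching, are established methods for functionals of discrete distributions [7, 8, 9]. Lemma 4 and its tilting follow the support-size construction of Wu and Yang [7]. Our lower bounds also keep track of the size of the effects, which produces $\log(e+m\sigma^2)$. Coupled perturbations of propensity and outcome follow Robins et al. [10], and the selection rule is a variant of Lepski's method [11].

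## 5 Conclusion

Reweighting strata gives a continuum of estimators between pooling and stratification. Balancing their two errors yields the minimax rate for the ATE at every level of heterogeneity.

Some questions remain. We have not determined the dependence on $\epsilon$ in Theorem 4 when $u>1$. Theorem 5 treats absolute error only. We also do not know how far honest confidence intervals can adapt to $\sigma$.

## Broader Impact

These results describe when a finely stratified study can support a claim about a population effect. They assume that all confounders are measured. The constants are not optimized, and we have not evaluated the estimators empirically.

## A Postponed Proofs from Section 2

By Chebyshev's inequality, $\Pr(n'>n)\le2/n$. Returning zero on this event adds at most $8/n$ to any mean squared error. We may therefore work with the extended sample.

We drop the index $k$ when discussing one stratum, and write $N=N_1+N_0$. For $N_1\sim\mathrm{Poi}(a)$ we use
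$$a\,\mathbb EF(N_1+1)=\mathbb E[N_1F(N_1)],\qquad\mathbb E\frac1{N_1+1}\le\frac1a,\qquad\mathbb E\frac1{(N_1+1)^2}\le\frac2{a^2}. \tag{9}$$

### A.1 Useful Lemmas and Preliminary Results

For a weight $W$, define
$$V(W)=\operatorname{Var}W+\mathbb E\big[W^2(1/N_1+1/N_0)\big],$$
where the integrand is zero if an arm is empty.

**Lemma 1.** *If all $w_k\ge0$ and $\bar w>0$, then $\mathbb E(\hat\psi-\psi^*)^2\le32\sum_kV(W_k)/\bar w^2$.*

*Proof.* We have $\psi^*\in[-1,1]$. The sum $U=\sum_kW_k(\hat\theta_k-\psi^*)$ has mean zero and independent terms. Conditioning on the counts gives $\operatorname{Var}U\le4\sum_kV(W_k)$.

If $\sum_kW_k\ge\bar w/2$, the error is at most $2|U|/\bar w$. The complementary event has probability at most $4\sum_kV(W_k)/\bar w^2$, and on it the error is at most $2$. ∎

**Lemma 2.** *Let $\kappa=1+L/3$ and $\Lambda\ge n/2$.*

1. *If $N_1\sim\mathrm{Poi}(x)$, then $\mathbb E\gamma_{N_1}=r_L(x)$. Also $|\gamma_j|\le e^L/(j+1)$.*
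2. *For $x\ge0$, we have $0\le r_L(x)\le1/(1+\kappa x)$.*
3. *The weights (7) satisfy $0\le w_k\le\lambda_k$ and $\bar w\ge\Lambda/(1+u_L)$.*

*Proof.* (1) The cosine series gives
$$\frac{\sin^2\sqrt{Lx}}{Lx}=\frac{1-\cos(2\sqrt{Lx})}{2Lx}=\sum_{j\ge0}\gamma_j\frac{x^j}{j!}.$$
Since $\binom{2j}j\ge4^j/(2j+1)$, we have $|\gamma_j|\le L^j/(j+1)!\le e^L/(j+1)$.

(2) We have $1/\sin^2y\ge1/y^2+1/3$. For $0<y<\pi$ this follows from the Laurent series of $1/\sin^2 y$, whose coefficients are nonnegative. For $y\ge\pi$ the right side is less than one. Hence
$$r_L(x)\le\frac1{(1+x)(1+Lx/3)}\le\frac1{1+\kappa x}.$$

(3) By part 1, formula (5) holds with $r=r_L$. Since $a_k,b_k\ge\epsilon\lambda_k$, part 2 gives
$$\frac{\kappa\epsilon\lambda_k^2}{1+\kappa\epsilon\lambda_k}\le w_k\le\lambda_k .$$
The left side is convex in $\lambda_k$. Jensen's inequality over the $d$ strata gives $\bar w\ge\Lambda/(1+d/(\kappa\epsilon\Lambda))\ge\Lambda/(1+u_L)$. ∎

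### A.2 Proof of Theorem 1

**Pooled weights.** We have $\mathbb E[W\mid N]=\pi_k(1-\pi_k)(N-1)_+$. Using $e^{-x}\ge(2-x)/(2+x)$,
$$w_k=\pi_k(1-\pi_k)(\lambda_k-1+e^{-\lambda_k})\ge\frac\epsilon2\cdot\frac{\lambda_k^2}{2+\lambda_k}.$$
Jensen's inequality gives $\bar w\ge\epsilon\Lambda^2/(4d+2\Lambda)$, so $1/\bar w\le16v$.

The Poisson Poincaré inequality [15], tensorized over the two counts, states that
$$\operatorname{Var}W\le a\,\mathbb E\{W(N_1+1,N_0)-W\}^2+b\,\mathbb E\{W(N_1,N_0+1)-W\}^2 .$$
For the pooled weights,
$$0\le W(i+1,j)-W(i,j)\le\frac{W(i+1,j)}{i+1}\le1 .$$
By (9), the first term of the Poincaré bound is at most $w$. By symmetry, so is the second. Also $W^2(1/N_1+1/N_0)=W$. Thus $V(W)\le3w$, and Lemma 1 gives the first claim.

**Adapted weights.** Write $W=N_0\phi+N_1\phi'$, where $\phi=1-\gamma_{N_1}$ and $\phi'=1-\gamma_{N_0}$. Then $V(W)\le2V(N_0\phi)+2V(N_1\phi')$. By symmetry it suffices to treat the first term. Independence gives
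$$V(N_0\phi)\le3b\,\mathbb E\phi^2+b^2\big(\operatorname{Var}\phi+\mathbb E[\phi^2/N_1]\big).$$

Let $I=\mathbf 1\{N_1\ge1\}$, so that $\phi=I-I\gamma_{N_1}$. By (9) and Lemma 2,
$$\mathbb EI\le a\wedge1,\qquad\operatorname{Var}I+\mathbb E[I/N_1]\le3\,\frac{a\wedge1}{1\vee a},\qquad\mathbb E[I\gamma_{N_1}^2]\le2e^{2L}\frac{a\wedge1}{(1\vee a)^2}.$$
With $y=b(a\wedge1)$, these bounds yield
$$V(N_0\phi)\lesssim y+y\,\frac b{1\vee a}+e^{2L}\frac y{1\vee a}\cdot\frac{1+b}{1\vee a}.$$
Overlap implies
$$\frac{1+b}{1\vee a}\le\frac1\epsilon . \tag{10}$$
In particular, $y/(1\vee a)\le y\wedge\epsilon^{-1}$. Moreover $y\le2w$, since $w\ge b(1-r_L(a))\ge ab/(1+a)$. Therefore
$$V(W)\lesssim\epsilon^{-1}\{w+e^{2L}(w\wedge\epsilon^{-1})\}.$$
Lemma 1 now gives
$$\mathbb E(\hat\psi_L-\psi_L^*)^2\lesssim\frac1{\epsilon\bar w}+e^{2L}\min\Big\{\frac1{\epsilon\bar w},\frac d{(\epsilon\bar w)^2}\Big\}.$$
By Lemma 2, $1/(\epsilon\bar w)\lesssim1/m+d/m^2$. Use the second entry of the minimum when $d\le m$, and the first otherwise. ∎

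### A.3 Proof of Theorem 2

The pooled solution is a convex combination of the $\theta_k$, which proves its bound.

For the adapted solution put $\tilde p_k=w_k/\bar w$. Lemma 2 gives $0\le\tilde p_k\le(1+u_L)p_k$. Consequently,
$$\sum_k|\tilde p_k-p_k|\le2(1\wedge u_L),\qquad\sum_k\frac{(\tilde p_k-p_k)^2}{p_k}=\sum_k\frac{\tilde p_k^2}{p_k}-1\le u_L .$$
Apply Hölder's inequality and the Cauchy–Schwarz inequality to $\psi_L^*-\psi=\sum_k(\tilde p_k-p_k)(\theta_k-\psi)$. ∎

## B Postponed Proofs from Section 3

### B.1 Upper Bounds in Theorems 3 and 4

All errors are at most $2$, which accounts for the truncation at one. Put $\xi_L=\hat\psi_L-\psi_L^*$. By Theorem 1 and (8),
$$\mathbb E\xi_L^2\lesssim v+e^{-L}t_L\sqrt v. \tag{11}$$
The root mean squared errors of $\hat\psi_{\rm pool}$ and $\hat\psi_L$ are thus bounded, up to constants, by
$$\sqrt v+\sigma_\infty(P)\qquad\text{and}\qquad\sqrt v+B_L+t_L, \tag{12}$$
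respectively.

Take $L=L_\sigma$ and write $\nu=m\sigma^2$. Then $u_L\lesssim u$. Hence $B_L\lesssim\sqrt{H_q}$ on $\mathcal P_q(\sigma)$, where for $q=2$ we also use $\sigma_\infty(P)\le2$. To bound $t_L$, we use $v\ge1/m$ and $v\ge\epsilon d/m^2$.

- If $\nu\ge1$, then $e^{3L}\lesssim\nu^{1/4}\lesssim\sqrt\nu/\log(e+\nu)$. Hence $t_L\lesssim\sigma u\wedge\sigma\sqrt{u/\epsilon}$.
- If $\nu<1$, then $L=1$ and $t_L\lesssim\sqrt v\,(u\wedge\epsilon^{-1})$.

In both cases $t_L\lesssim\sqrt v+\sqrt{H_2}$, with a constant that is absolute if $u\le1$ and depends only on $\epsilon$ otherwise. This proves the upper bound in Theorem 4.

For Theorem 3, if $\nu<1$ then $\sigma\le\sqrt v$, and if $u\ge1$ then $\sigma=\sqrt{H_\infty}$. In both cases the pooled bound suffices. In the remaining case, $B_L+t_L\lesssim\sigma u=\sqrt{H_\infty}$. ∎

### B.2 Useful Lemmas for the Lower Bounds

For discrete laws let $\Delta(P,Q)=\sum(P-Q)^2/(P+Q)$. We use the following standard properties.

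- $\Delta$ is jointly convex, and the total variation distance is at most $\sqrt{\Delta/2}$.
- $\Delta$ lies between $\sum(\sqrt P-\sqrt Q)^2$ and twice that sum. Hence $\Delta(\otimes P_i,\otimes Q_i)\le2\sum_i\Delta(P_i,Q_i)$.
- If a statistic has the same law under $P$ and $Q$, then $\Delta(P,Q)$ is the average of the conditional divergences given that statistic.

Direct calculation gives, for $|\rho|\le1$,
$$\Delta\Big(\tfrac{1+\rho}2P+\tfrac{1-\rho}2Q,\ \tfrac{1-\rho}2P+\tfrac{1+\rho}2Q\Big)=\rho^2\Delta(P,Q). \tag{13}$$
For $|h_i|\le h\le1/2$, the product bound gives
$$\Delta\Big(\bigotimes_{i=1}^N\mathrm{Ber}(\tfrac12+h_i),\ \bigotimes_{i=1}^N\mathrm{Ber}(\tfrac12-h_i)\Big)\le16Nh^2. \tag{14}$$

In the lower bounds, the $\lambda_k$ are free intensities and $p_k=\lambda_k/\sum_j\lambda_j$. The *Poisson experiment* draws $\mathrm{Poi}(\lambda_k)$ observations from each stratum $k$.

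**Lemma 3.** *Consider two priors, labeled $\pm$, under which $\sum_k\lambda_k\ge40n$ surely. Suppose that under prior $\pm$, with probability at least $0.9$, we have $P\in\mathcal P$ and $\pm\psi\ge\delta$. If the two marginal laws of the Poisson experiment have $\Delta\le1/2$, then every estimator based on $n$ observations satisfies*
$$\sup_{P\in\mathcal P}\Pr(|\hat\psi-\psi|\ge\delta)\ge0.1 .$$

*Proof.* Given the parameters and the total count, the randomly permuted observations are independent draws from $P$. By Chebyshev's inequality, there are fewer than $n$ of them with probability less than $0.03$.

Test the priors by the sign of $\hat\psi$, computed on the first $n$ observations. If the conclusion failed, each error probability would be less than $0.23$. But the total variation distance is at most $1/2$, so the two error probabilities sum to at least $1/2$. ∎

Write $\mathrm{poi}(j;x)=e^{-x}x^j/j!$, and let $\|\cdot\|$ denote the total absolute mass of a signed measure.

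**Lemma 4.** *Let $K\ge1$ be an integer, $\ell=1/(2304K)$ and $0<x_0<\ell$. There is a finitely supported signed measure $\zeta=\delta_{x_0}+\zeta'$ of total mass zero such that $\zeta'$ is supported on $[\ell,K]$, $\|\zeta'\|\le2$, and*
$$\sum_{j\ge0}\Big|\int\mathrm{poi}(j;hx)\,d\zeta(x)\Big|\le3e^{-K}\qquad\text{for }h\in\{1,2\}.$$

*Proof.* Let $J=12K$. Take the $J+1$ extremal points of the Chebyshev polynomial $T_J$, rescaled to $[\ell,K]$. Let $-\zeta'$ put on these points their Lagrange interpolation coefficients at $x_0$. Then $\zeta$ annihilates all polynomials of degree at most $J$.

Since $x_0$ lies outside the interval, the coefficients alternate in sign. Their absolute sum is therefore the absolute value of the rescaled $T_J$ at $x_0$. As $\sqrt{\ell/K}=1/(4J)$,
$$\|\zeta'\|\le T_J\Big(\frac{K+\ell}{K-\ell}\Big)=\cosh\Big(2J\operatorname{artanh}\frac1{4J}\Big)\le2 .$$

Now expand $\mathrm{poi}(j;hx)=\sum_{i\ge j}(-1)^{i-j}\binom ij(hx)^i/i!$. The terms with $i\le J$ integrate to zero. The sum in the statement is therefore at most
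$$3\sum_{i>J}\frac{(4K)^i}{i!}\le3e^{-J+4eK}\le3e^{-K}.$$
∎

We next define a *confounded stratum* with amplitude $s\le1/4$ and sign $z\in\{\pm1\}$. Let $\pi_+=\epsilon$ and $\pi_-=3\epsilon/(1+2\epsilon)$. Both lie in $[\epsilon,1/2]$. Draw a hidden type $g\in\{\pm1\}$ with probability proportional to $1/(1-\pi_g)$. Use propensity $\pi_g$ and Bernoulli outcomes with means
$$\mu_0=\tfrac12+zsg,\qquad\mu_1=\tfrac12+zs(g+\tfrac12).$$
The effect is $zs/2$ for both types. Let $G_z^N$ be the law of $N$ observations from this stratum, averaged over $g$.

**Lemma 5.** *For all $N\ge0$, we have $\Delta(G_+^N,G_-^N)\le232\,\epsilon s^2N(N-1)$.*

*Proof.* The treatment odds of type $-$ are three times those of type $+$. For one observation, it follows that $\mathbb E[g\mid A=0]=0$ and $\mathbb E[g\mid A=1]=-1/2$. The outcome is then a fair coin in either arm, so the laws agree for $N\le1$.

For $N\ge2$, condition on the treatments, whose joint law with $g$ does not depend on $z$. Some unit is treated with probability at most $3N\epsilon$. In that case convexity and (14) bound the conditional divergence by $36Ns^2$.

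If no unit is treated, the posterior odds of $g=+1$ are $(1+2\epsilon)^{N-1}$. The posterior mean of $g$ is
$$\rho=\tanh\Big(\frac{N-1}2\log(1+2\epsilon)\Big)\le(N-1)\epsilon .$$
By (13), (14) and $\rho^2\le\rho$, the conditional divergence is at most $16\epsilon s^2N(N-1)$. Add the two contributions and use $N^2\le2N(N-1)$. ∎

### B.3 Lower Bounds in Theorems 3 and 4

It suffices to apply Lemma 3 to each term of the rate separately. Below, $c>0$ is a sufficiently small absolute constant. Outcomes are Bernoulli, and strata are drawn independently.

**Step 1: the term $1/m$.** Use one stratum with intensity $40n$, propensity $\epsilon$, $\mu_0=1/2$ and $\mu_1=1/2\pm s$. By (14), $\Delta\le640ms^2$. Taking $s=c(1\wedge m^{-1/2})$ gives $\delta^2\gtrsim1\wedge1/m$.

**Step 2: the term $d/(nm)$.** Use $d$ confounded strata, each with intensity $\lambda=40n/d$, and with common sign $\pm$. By Lemma 5,
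$$\Delta\lesssim d\epsilon s^2\lambda^2\lesssim s^2nm/d .$$
Taking $s=c(1\wedge\sqrt{d/(nm)})$ gives $\delta^2\gtrsim1\wedge d/(nm)$.

In Steps 1 and 2 the effect is constant across strata, so these bounds hold for every class.

**Step 3: heterogeneity hidden in small strata.** Let
$$K=\lceil\log(e+m\sigma^2)\rceil,\qquad D=(d-1)\wedge\lfloor mK\rfloor .$$
We may assume $D\ge C_0K^2$ for a large absolute constant $C_0$. Otherwise, since $K\lesssim\log(e+m)$, either $m$ is bounded or $u\lesssim K/m\lesssim m^{-1/2}$. In both cases $1\wedge H_q\lesssim1\wedge1/m$, and Step 1 suffices. Put $\beta=D/(mK)\le1$, so that $\beta\asymp1\wedge u$.

*The prior.* Apply Lemma 4 with $x_0=\ell/4$. Draw $x$ with probability $|\zeta(\{x\})|/(Zx)$, where the normalizer satisfies $Z\ge1/x_0$. Let $z$ be the sign of $\zeta(\{x\})$. Since $\Pr(x\ne x_0)\le\frac12\Pr(x=x_0)$ and $\zeta$ has mass zero,
$$\mathbb Ez\ge\tfrac13,\qquad\mathbb E[zx]=0,\qquad\mathbb Ex\le3x_0 .$$

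Let $b_0=x_0/(2\epsilon)\ge2x_0$. Each of $D$ small strata draws its own $(x,z)$ and has
$$a=x,\qquad b=x+b_0,\qquad\mu_0=\tfrac12,\qquad\mu_1=\tfrac12\pm sz .$$
Its propensity $x/(2x+b_0)$ lies in $[\epsilon,1/2]$. One further stratum has intensity $40n$, propensity $1/2$ and both means equal to $1/2$.

*Separation.* The intensity $\lambda=2x+b_0$ of a small stratum satisfies
$$\mathbb E\lambda\le4b_0,\qquad\mathbb E[z\lambda]\ge b_0/3,\qquad\mathbb E\lambda^2\le4b_0(2K+b_0)\lesssim K^2b_0^2 .$$
By Markov's and Chebyshev's inequalities and $D\ge C_0K^2$, with probability at least $0.9$ the small strata satisfy
$$\sum_k\lambda_k\le80Db_0\qquad\text{and}\qquad\sum_kz_k\lambda_k\ge Db_0/6 .$$
Here $Db_0=\beta n/18432$. On this event the small strata have total probability at most $\beta$, and
$$\pm\psi\gtrsim s\beta,\qquad\sigma_\infty(P)\le2s,\qquad\sigma_2(P)^2\le s^2\beta .$$
Take $s=c\sigma$ for $q=\infty$, and $s=c(1\wedge\sigma/\sqrt\beta)$ for $q=2$. Then $P\in\mathcal P_q(\sigma)$ on the event, and $s^2\beta\le c^2\sigma^2$.

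*Divergence.* In one small stratum, the counts have the same law under both priors. Let $\rho=\mathbb E[z\mid N_1,N_0]$. By (13) and (14), the divergence is at most $16s^2\,\mathbb E[|\rho|N_1]$. Since $i\,\mathrm{poi}(i;x)=x\,\mathrm{poi}(i-1;x)$,
$$\mathbb E[|\rho|N_1]=\frac1Z\sum_{i,j\ge0}\Big|\int\mathrm{poi}(i;x)\,\mathrm{poi}(j;x+b_0)\,d\zeta(x)\Big| .$$
The pair of counts can be generated from a $\mathrm{Poi}(2x)$ variable, by splitting it binomially and adding an independent $\mathrm{Poi}(b_0)$ variable to the second part. This kernel does not depend on $x$, so it cannot increase the $\ell_1$ norm. Lemma 4 bounds the display by $3x_0e^{-K}$. Over all strata,
$$\Delta\lesssim Ds^2e^{-K}/K=m\beta s^2e^{-K}\le c^2m\sigma^2e^{-K}\le c^2 .$$

Lemma 3 applies with $\delta\asymp s\beta$. For $q=\infty$ this gives $\delta^2\gtrsim H_\infty$ and completes Theorem 3. For $q=2$ it gives $\delta^2\gtrsim H_2$ when $u\le1$, and $\delta^2\gtrsim\sigma^2$ when $u>1$.

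**Step 4: bounded variance with $u>1$.** Keep $K$ and $\ell$. Now put $x_0=40n/d$ and $\eta=x_0/\ell\asymp1/(\epsilon u)$. If $\eta>1/80$, then $u\lesssim1/\epsilon$, and Step 3 suffices because $\sigma^2\gtrsim\epsilon H_2$. Assume therefore that $\eta\le1/80$.

Apply Lemma 4 with this $x_0$. Draw $x$ with probability $|\zeta(\{x\})|/(Zx^2)$, where $Z\ge x_0^{-2}$, and let $z$ be the sign of $\zeta(\{x\})$. Each of the $d$ strata draws its own $(x,z)$ and is a confounded stratum with intensity $x$ and sign $\pm z$. The total intensity is at least $dx_0=40n$.

Let $F$ be the total probability of the strata with $z=-1$. Then
$$\mathbb EF\le\mathbb E[x\mathbf 1\{z=-1\}]/x_0\le2\eta .$$
With probability at least $0.9$, we have $F\le20\eta\le1/4$. On this event,
$$\pm\psi=\tfrac s2(1-2F)\ge\tfrac s4,\qquad\sigma_2(P)^2=s^2F(1-F)\le20\eta s^2 .$$
Taking $s=c(1\wedge\sigma/\sqrt\eta)$ places $P$ in $\mathcal P_2(\sigma)$.

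In one stratum let $\rho=\mathbb E[z\mid N]$. By (13) and Lemmas 4 and 5, its divergence is at most
$$232\,\epsilon s^2\,\mathbb E[|\rho|N(N-1)]=\frac{232\,\epsilon s^2}Z\sum_j\Big|\int\mathrm{poi}(j;x)\,d\zeta(x)\Big|\lesssim\epsilon s^2x_0^2e^{-K}.$$
Since $dx_0=40n$ and $x_0\le\eta$, the total divergence satisfies $\Delta\lesssim ms^2\eta e^{-K}\le c^2$. Lemma 3 gives $\delta^2\gtrsim1\wedge\epsilon\sigma^2u$, which completes Theorem 4. ∎

### B.4 Proof of Theorem 5

The lower bounds above hold in probability, so they also apply to absolute error. For the upper bound, it suffices to show that $\mathbb E|\tilde\psi-\psi|$ obeys both bounds in (12) for every integer $L\ge1$. The calculation in Section B.1 then applies unchanged.

Let $S=\sum_{L\in\mathcal L}(|\xi_L|-t_L)_+$. Using $(|\xi|-t)_+\le\xi^2/t$, inequality (11) and the geometric growth of $t_L$,
$$\mathbb ES\lesssim\sum_{L\in\mathcal L}\Big(\frac v{t_L}+e^{-L}\sqrt v\Big)\lesssim\sqrt v .$$

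After projection onto an interval, the error is at most the larger of the previous error and the distance from $\psi$ to the interval. At step $L$ that distance is at most $B_L+S$. Since $B_L\le2\sigma_\infty(P)$,
$$|\tilde\psi-\psi|\le|\hat\psi_{\rm pool}-\psi|+2\sigma_\infty(P)+S .$$
Immediately after step $L\in\mathcal L$, the error is at most $t_L+|\xi_L|+B_L$. Since $B_L$ is nonincreasing in $L$,
$$|\tilde\psi-\psi|\le t_L+|\xi_L|+B_L+S .$$
Taking expectations gives the first bound in (12), and the second for $L\in\mathcal L$.

If $t_L>2$, the second bound is trivial because $\tilde\psi\in[-1,1]$. If $t_L<\sqrt v$, use the first $L'>L$ with $t_{L'}\ge\sqrt v$. It satisfies $t_{L'}\le e^3\sqrt v$ and $B_{L'}\le B_L$. ∎

### B.5 Proof of Theorem 6

Constants in this proof may depend on $\epsilon$. We have $\Pr(n'>n)\le n^{-1/3}$, so we again use the extended sample.

**Modeling error.** Since $u\to0$, eventually $\sigma^2u^2\lesssim H_q=o(1/n)$. With $\nu=m\sigma^2$, this says $\sqrt\nu/\log(e+\nu)=o(n/d)$. Hence $(e+\nu)^{1/4}\lesssim n/d$, so $\log(e+\nu)\lesssim L$ and $u_L\lesssim u$. Theorem 2 gives $\psi_L^*-\psi=o(n^{-1/2})$.

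**Linearization.** Put
$$U=\sum_kW_k(\hat\theta_k-\psi),\qquad U^*=\sum_{i\le n'}\varphi(O_i).$$
Then $\mathbb E(U-U^*)=\bar w(\psi_L^*-\psi)=o(\sqrt n)$.

Let $\bar e_1,\bar e_0$ be the mean outcome residuals in the two arms of stratum $k$, each set to zero if its arm is empty. The contribution of this stratum to $U-U^*$ is
$$(W-N)(\theta_k-\psi)+\Big(W-\frac{N_1}{\pi_k}\Big)\bar e_1-\Big(W-\frac{N_0}{1-\pi_k}\Big)\bar e_0. \tag{15}$$
Since $N-W=N_0\gamma_{N_1}+N_1\gamma_{N_0}$, Lemma 2 with (9) and (10) gives $\mathbb E(W-N)^2\lesssim e^{2L}$.

Next, $N-N_1/\pi_k=(N_0-b)-(b/a)(N_1-a)$, so
$$\mathbb E\frac{(N-N_1/\pi_k)^2}{N_1+1}\le\frac ba+\frac{b^2}{a^2}\,\mathbb E\frac{(N_1-a)^2}{N_1+1}\lesssim1 .$$
Indeed, the last expectation is at most $a$. Expanding the square in $N_1+1$ and using (9) shows that it is also at most $(a+1)/a$. The control arm is symmetric.

Given the counts, $\bar e_1$ has second moment at most $1/(N_1+1)$, and likewise for $\bar e_0$. So (15) has second moment $O(e^{2L})$. By independence of the strata,
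$$\operatorname{Var}(U-U^*)\lesssim de^{2L}=\sqrt{nd}=o(n).$$

The function $\varphi$ is bounded and centered, so $U^*-\sum_{i\le n}\varphi(O_i)$ has second moment $O(\mathbb E|n'-n|)=o(n)$. Therefore $U=\sum_{i\le n}\varphi(O_i)+o_P(\sqrt n)$.

Finally, $\mathbb E|\sum_kW_k-n'|\lesssim de^L=o(n)$, so $\sum_kW_k/n\to1$ in probability. The result follows from $\hat\psi_L-\psi=U/\sum_kW_k$. ∎
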